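# Near-Optimal Label Complexity of Replicable Learning via Replay Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is $\rho$-replicable if two runs with the same seed and independent data return the same classifier with probability at least $1-\rho$. For realizable learning to error $\varepsilon$ in VC dimension $d$, prior work places the number of labels between roughly $d^{3/2}/\varepsilon$ and $d^2/(\rho^2\varepsilon)$, even when the input distribution is known. We close this gap for learners that know the input distribution or share unlabeled data: the answer is $d^{3/2}/(\rho\varepsilon)$, up to a factor $\log(1/\varepsilon)$. For a finite class $\mathcal H$, $O(\log^{3/2}|\mathcal H|/(\rho\varepsilon))$ labels suffice even if each run draws its own unlabeled data. The learner adapts replay estimation from imitation learning. It replays a pilot classifier on unlabeled inputs and uses held-out labels only to correct the pilot's mistakes. When the best classifier has error at most $\nu$, we show that the label complexity is $\widetilde\Theta\big(d^{3/2}/(\rho\varepsilon)+\nu d^2/(\rho\varepsilon)^2\big)$. The lower bound holds for linear classifiers and loses no logarithms.

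## 1 Introduction

In *replicable* learning (Impagliazzo et al., 2022), an algorithm $\mathcal A$ must be accurate and must also satisfy

$$\Pr_{D,D',r}\big[\mathcal A(D;r)\ne\mathcal A(D';r)\big]\le\rho, \tag{1}$$

where $D,D'$ are independent samples and $r$ is a common seed. Bun et al. (2023) showed that $\widetilde O(\log^2|\mathcal H|/(\rho^2\varepsilon))$ labeled examples suffice for a finite class in the realizable case. Applying their learner to a cover gives $\widetilde O(d^2/(\rho^2\varepsilon))$ labels for any VC class, provided that the input marginal is known or the runs share unlabeled data. Hopkins, Impagliazzo and Ye (2025) introduced the shared model. They proved that its *agnostic* label complexity is $\widetilde\Theta(d^2/(\rho\varepsilon)^2)$, however much unlabeled data is available.

The realizable case is less well understood. Larsen et al. (2026) proved a lower bound of $\widetilde\Omega(\log^{3/2}|\mathcal H|/\varepsilon)$ for one family of classes under a fixed marginal. For those instances they also gave an upper bound of $\widetilde O(\log^{3/2}|\mathcal H|/(\rho\varepsilon))$. They asked whether such a bound holds for all instances, and conjectured that a $1/\rho$ dependence is always possible. Zhang (2026) studies both known and unknown marginals, and proves a known-marginal lower bound of order $(d/\varepsilon)\log(d/\rho)$. To our knowledge, no subquadratic upper bound for general classes is available even with a known marginal. So we ask: *how many labels does replicability cost when unlabeled data is available?*

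Our answer builds on the *replay estimation* of Swamy et al. (2022), which extends the Mimic-MD algorithm of Rajaraman et al. (2020). They estimate an expert's moments by running a cloned policy in a simulator, and use held-out demonstrations only for the rare part on which the clone is unreliable. In classification, unlabeled data can play the role of the simulator. ***Replay estimates the error of each hypothesis to within $\sqrt d/n$, and replicable selection needs this precision only for one hypothesis at a time.*** We make three contributions.

1. We give a proper learner for every VC class that uses $\widetilde O\big(d^{3/2}/(\rho\varepsilon)+\nu d^2/(\rho\varepsilon)^2\big)$ labels at noise level $\nu$ (Theorem 1). With unlabeled data, the rate that Larsen et al. obtained on their instances therefore holds for every finite class and every marginal.
2. We prove a matching lower bound for linear classifiers (Theorem 2). At $\nu=0$ it gains a factor $1/\rho$ over the bound of Larsen et al.
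3. We determine the extra cost of requiring (1) on *all* distributions, including those on which no accuracy is promised. In the realizable case it is an additive $\widetilde\Theta(d/(\rho^2\varepsilon))$ (Theorem 3).

Larsen et al. posed their question for learners with no information about the marginal. We settle its label-complexity form, and we claim no new rate for learners without unlabeled data.

## 2 The Replay Estimator for Classification Error

We start with an informal calculation in the realizable case. Suppose we must choose among $e^\Lambda$ candidates, where $\Lambda\approx d$. Lemma 1 will show that a randomized rounding rule is replicable once each candidate's error is estimated with fluctuations of order $\rho\varepsilon/\Lambda$. We compare three estimators against this target.

**Empirical errors.** The candidates that matter have error about $\varepsilon$, so their empirical errors fluctuate by $\sqrt{\varepsilon/n}$. Meeting the target takes $n\approx\Lambda^2/(\rho^2\varepsilon)$, the rate of Bun et al.

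**Pseudo-labels.** We could instead train a pilot $g$ with error $d/n$ and score $h$ by its disagreement with $g$ on unlabeled data. The bias can be as large as $d/n$. Meeting the target then takes $n\approx d\Lambda/(\rho\varepsilon)$, which is still quadratic.

**Replay estimation.** Define $\Delta_h(x,y)=\mathbb 1\{h(x)\ne y\}-\mathbb 1\{h(x)\ne g(x)\}$. Then

$$\operatorname{err}(h)=\underbrace{\Pr[h(x)\ne g(x)]}_{(i)}+\underbrace{\mathbb E[\Delta_h(x,y)]}_{(ii)}. \tag{2}$$

Term $(i)$ needs no labels. The integrand of $(ii)$ vanishes whenever the pilot is correct, so its variance is $O(d/n)$ for every $h$. A held-out sample of size $n$ therefore estimates $(ii)$ to within $\sqrt d/n$, and the target is met at $n\approx\sqrt d\,\Lambda/(\rho\varepsilon)$.

Swamy et al. use a membership oracle to decide where to trust the clone. We need none, because a held-out label reveals whether the pilot erred. In this form, (2) is also the difference estimator of survey sampling (Cassel et al., 1976) and of prediction-powered inference (Angelopoulos et al., 2023).

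**Avoiding uniform convergence.** A union bound over the candidates would multiply the deviation by $\sqrt\Lambda$. This returns it to $d/n$ and erases the gain. Our analysis of the rounding step must therefore use only the tails of individual estimates.

## 3 Theoretical Analysis

All proofs are in Appendix A.

**Notation.** The class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension $d\ge1$ and satisfies the usual measurability conditions. For a distribution $P$ on $\mathcal X\times\{\pm1\}$ with marginal $\mu$, let $\operatorname{err}(h)=P(h(x)\ne y)$ and $\operatorname{opt}=\inf_{h\in\mathcal H}\operatorname{err}(h)$. We write $\mathbb E_D$ and $\operatorname{err}_D$ for the empirical mean and error on $D$. The symbols $\lesssim,\gtrsim$ hide absolute constants. An $\alpha$-cover is a subset of $\mathcal H$ that contains, for each $h\in\mathcal H$, some $h'$ with $\mu(h\ne h')\le\alpha$.

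**Access to unlabeled data.** Each run receives its own $n$ labeled examples. We consider three models.

- *Known:* the learner is given $\mu$.
- *Shared:* both runs receive the same $u$ independent draws from $\mu$. This is the semi-replicable model of Hopkins et al.
- *Fresh:* each run receives its own $u$ draws from $\mu$, so only the seed is common.

**Definition 1.** An algorithm is an *$(\varepsilon,\delta,\rho)$-learner at noise level $\nu$* if the following hold for every $P$ with $\operatorname{opt}\le\nu$. Its output has error at most $\operatorname{opt}+\varepsilon$ with probability at least $1-\delta$. Two runs return different outputs with probability at most $\rho$.

**Rounding.** Let $\mathcal C$ be a finite set and $w>0$. The seed supplies a uniformly random ordering of $\mathcal C$ and an independent $\omega\sim\mathrm{Unif}[0,w)$. For a score $e:\mathcal C\to\mathbb R$, let $v(e)$ be the smallest point of $\omega+w\mathbb Z$ that is at least $\min e$. Define

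$$\mathsf R(e)=\text{the first }h\in\mathcal C\text{ with }e(h)\le v(e).$$

The output always has score less than $\min e+w$. The combination of a random threshold and a random ordering is due to Bun et al., and is related to min-wise hashing (Broder, 1997) and the partitions of Călinescu et al. (2005). We need the following analysis of it.

**Lemma 1.** *Let $\Lambda\ge\max\{1,\ln|\mathcal C|\}$. Let $e$ be a fixed score, and let $\hat e$ be a random score independent of $\omega$ and the ordering. Suppose that for all $h\in\mathcal C$ and all $v\le\min e+w$,*

$$\Pr\big[\mathbb 1\{\hat e(h)\le v\}\ne\mathbb 1\{e(h)\le v\}\big]\le2\exp(-|e(h)-v|/\sigma). \tag{3}$$

*Then $\Pr[\mathsf R(\hat e)\ne\mathsf R(e)]\le24\sigma\Lambda/w$.*

The lemma allows arbitrary dependence between the estimates of different candidates.

**The pilot.** The pilot need not be replicable or belong to $\mathcal H$. Guarantees of the following kind are known (Haussler et al., 1994, for $\operatorname{opt}=0$; see Asilis et al., 2025, for the noisy case). We include a short proof of the form we use.

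**Lemma 2.** *There is a randomized learner that, from $m$ examples, returns $g$ with $\mathbb E\operatorname{err}(g)\le12\operatorname{opt}+18d/(m+1)$.*

### 3.1 Replicable Learning by Replay

The candidate set $\mathcal C\subseteq\mathcal H$ can be chosen in any of the following ways. Each choice satisfies $\ln|\mathcal C|\le\Lambda$, and $C_0$ is an absolute constant.

| Model | Candidates $\mathcal C$ | $\Lambda$ |
|---|---|---|
| Any, with $\mathcal H$ finite | $\mathcal H$ | $\max\{1,\ln\lvert\mathcal H\rvert\}$ |
| Known | a smallest $\varepsilon/8$-cover | $\max\{1,\ln\lvert\mathcal C\rvert\}\le C_0d\ln(e/\varepsilon)$ |
| Shared | a smallest $\varepsilon/32$-cover under the empirical measure of half the unlabeled data | $C_0d\ln(e/\varepsilon)$ |

Let $U$ be the unlabeled data not used to build $\mathcal C$. In the known model, $\mathbb E_U$ means $\mathbb E_\mu$.

> **Algorithm 1: Replay and Round**
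>
> 1. Split the labeled data into equal parts $D_1,D_2,D_3$.
> 2. Train the pilot $g$ of Lemma 2 on $D_1$.
> 3. For $h\in\mathcal C$, set $\hat e(h)=\mathbb E_U[\mathbb 1\{h(x)\ne g(x)\}]+\mathbb E_{D_2}[\Delta_h(x,y)]$.
> 4. Set $\hat h=\mathsf R(\hat e)$, with $w=\varepsilon/16$.
> 5. If $\operatorname{err}_{D_3}(\hat h)\le\min_{\mathcal C}\operatorname{err}_{D_3}+\varepsilon/2$, return $\hat h$. Otherwise return a minimizer of $\operatorname{err}_{D_3}$ over $\mathcal C$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $\varepsilon,\delta,\rho\in(0,1/2)$ and $\nu\ge0$. Suppose that*

$$n\ge C\left(\frac{\sqrt d\,\Lambda}{\rho\varepsilon}+\frac{\nu\Lambda^2}{\rho^2\varepsilon^2}+\frac{(\nu+\varepsilon)\ln(1/\delta)}{\varepsilon^2}\right). \tag{4}$$

*In the shared and fresh models, suppose respectively that*

$$u\ge C\left(\frac{(\nu+d/n)\Lambda^2}{\rho^2\varepsilon^2}+\frac{\Lambda+\ln(1/(\rho\delta))}{\varepsilon}\right),\qquad u\ge C\,\frac{(\nu+\varepsilon)\Lambda^2}{\rho^2\varepsilon^2}. \tag{5}$$

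*Then Algorithm 1 is a proper $(\varepsilon,\delta,\rho)$-learner at noise level $\nu$.*

In the realizable case, $O\big(d^{3/2}\ln(e/\varepsilon)/(\rho\varepsilon)+\ln(1/\delta)/\varepsilon\big)$ labels therefore suffice in the known and shared models. For finite classes, $O\big(\sqrt d\ln|\mathcal H|/(\rho\varepsilon)+\ln(1/\delta)/\varepsilon\big)$ labels suffice in all three models, and $d\le\log_2|\mathcal H|$.

**Remark 1.** Under (4), the shared condition in (5) holds with $u=O(n)$. In that model the *total* amount of data, labeled and unlabeled, is thus $\widetilde O(d^{3/2}/(\rho\varepsilon))$ when $\nu=0$.

## 4 Linear Classifiers: A Matching Lower Bound

Let $\mathcal H_d$ be the class of maps $x\mapsto\operatorname{sign}\langle\beta,x\rangle$ on $\mathbb R^d$, with $\operatorname{sign}(0)=1$. Its VC dimension is $d$.

**Theorem 2.** *Let $d\ge2$, $\varepsilon\le1/8$, $\delta,\rho\le1/20$ and $\nu\in[0,1]$. There is a finitely supported marginal $\mu$ such that every $(\varepsilon,\delta,\rho)$-learner for $\mathcal H_d$ at noise level $\nu$ uses*

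$$n\gtrsim\frac{d^{3/2}}{\rho\varepsilon}+\frac{\nu d^2}{\rho^2\varepsilon^2}$$

*labels. This holds in all three models, even if the learner is improper and only has to work for the marginal $\mu$. It also holds for a finite subclass $\mathcal H$ with $\ln|\mathcal H|\lesssim d\ln(d/\rho)$.*

The instance is a noisy version of the product of half-circles used by Larsen et al. As in their proof, we find a small random rotation of the target that the labels cannot detect. We then apply the *same* rotation about $1/\rho$ times, in the manner of the subadditivity argument of Kindler and O'Donnell (2012). Finally, an exchangeability argument shows that an accurate output cannot survive the accumulated rotation. This last step replaces their spectral analysis.

**Corollary 1.** *For parameters as in Theorem 2 and constant $\delta$, the worst-case label complexity over classes of VC dimension $d$, in the known and shared models, is*

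$$\widetilde\Theta\left(\frac{d^{3/2}}{\rho\varepsilon}+\frac{\nu d^2}{\rho^2\varepsilon^2}\right).$$

*The bounds differ by a factor $O(\ln(e/\varepsilon))$ in the first term and by its square in the second.*

Noise starts to dominate at $\nu\approx\rho\varepsilon/\sqrt d$. In ordinary PAC learning it does so only at $\nu\approx\varepsilon$. At constant $\nu$ we recover the agnostic rate of Hopkins et al.

## 5 Replicability without a Promise

Definition 1 asks for replicability only on distributions with $\operatorname{opt}\le\nu$. Call a learner *everywhere replicable* if two runs agree with probability at least $1-\rho$ for every $P$. The exponent $3/2$ survives this stronger requirement.

**Theorem 3.** *Let $\varepsilon,\delta,\rho\in(0,1/2)$. For finite $\mathcal H$, let $\Lambda=d'=\max\{1,\ln|\mathcal H|\}$. Alternatively, in the known or shared model, let $\Lambda=C_0d\ln(e/\varepsilon)$ and $d'=d\ln(en/d)$. If $n\ge d$ and*

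$$n\ge C\left(\frac{\sqrt{d'}\,\Lambda}{\rho\varepsilon}+\frac{\Lambda}{\rho^2\varepsilon}+\frac{\ln(1/\delta)}{\varepsilon}\right)$$

*for a large absolute constant $C$, then there is an everywhere replicable $(\varepsilon,\delta,\rho)$-learner at noise level $0$ that uses $2n$ labels. It uses $O(n)$ unlabeled points in the shared model and $O(\Lambda^2/(\rho^2\varepsilon))$ in the fresh model.*

*Conversely, for parameters as in Theorem 2, every such learner for $\mathcal H_d$ uses $\Omega\big(d^{3/2}/(\rho\varepsilon)+d/(\rho^2\varepsilon)\big)$ labels.*

The second term of the lower bound comes from the coin argument of Impagliazzo et al., embedded as in the pointwise-replicability lower bound of Hopkins et al. We repeat the argument to confirm that it applies with a known marginal.

## 6 Discussion and open problems

With unlabeled data, the realizable label cost of replicability exceeds the usual $d/\varepsilon$ by a factor of about $\sqrt d/\rho$. Three questions remain.

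**The logarithm.** The factor $\ln(e/\varepsilon)$ comes from the size of the cover. We do not know whether any class requires it.

**Smaller shared samples.** At $\nu=0$, condition (5) asks for $nu\gtrsim d\Lambda^2/(\rho\varepsilon)^2$. Theorem 2 shows that the smallest value of $n$ on this curve is nearly optimal. It does not show that the rest of the curve is.

**Computation.** Algorithm 1 enumerates the candidates and uses a one-inclusion predictor. An oracle-efficient learner with the same label complexity would be of interest.

## References

- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* 1999.
- J. Asilis, M. M. Høgsgaard, G. Velegkas. On agnostic PAC learning in the small error regime. 2025.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* 2013.
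- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. *STOC*, 2023.
- G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.
- C. Cassel, C. Särndal, J. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 1976.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.
- M. Hopkins, R. Impagliazzo, C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
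- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.
- K. G. Larsen, M. E. Mathiasen, C. Pabbaraju, C. Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.
- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- G. Swamy, N. Rajaraman, M. Peng, S. Choudhury, J. A. Bagnell, Z. S. Wu, J. Jiao, K. Ramchandran. Minimax optimal online imitation learning via replay estimation. *NeurIPS*, 2022.
- G. Zhang. Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.

## A Proofs

### A.1 Notation and standard facts

Let $\|\xi\|_{\psi_1}=\inf\{s>0:\mathbb E\exp(|\xi|/s)\le2\}$. This is a norm. By Markov's inequality, (3) holds whenever $\|\hat e(h)-e(h)\|_{\psi_1}\le\sigma$ for every $h$. We use the following facts.

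**(F1)** *Bernstein's inequality* (Boucheron et al., 2013). A centered sum of independent $[-1,1]$-valued variables with total variance $V$ has $\psi_1$-norm $\lesssim\sqrt V+1$. The mean of $m$ independent Bernoulli$(q)$ variables is within $\sqrt{2qt/m}+t/m$ of $q$ with probability at least $1-2e^{-t}$.

**(F2)** *Covering* (Haussler, 1995). Under any distribution, a class of VC dimension $d$ has an $\alpha$-cover of size at most $e(d+1)(2e/\alpha)^d$.

**(F3)** *Relative deviations* (Vapnik and Chervonenkis; see Anthony and Bartlett, 1999, Chapter 5). Consider a family of sets with growth function $\Pi$, and $m$ independent draws from $P$. With probability at least $1-e^{-t}$, every set $A$ in the family satisfies
$$mP(A)\le2\,\#\{\text{draws in }A\}+O(\ln\Pi(2m)+t+1).$$

**(F4)** *Orientations* (Haussler et al., 1994). If $V\subseteq\{\pm1\}^N$ has VC dimension $q$, then the subgraph of the hypercube induced by $V$ has an orientation with all out-degrees at most $q$.

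**(F5)** *Tensorization.* If $\kappa=1-\sum_x\sqrt{Q(x)Q'(x)}$, then $\mathsf{TV}(Q^{\otimes t},Q'^{\otimes t})\le\sqrt{1-(1-\kappa)^{2t}}\le\sqrt{2t\kappa}$.

### A.2 Stability of rounding (Lemma 1)

Write $e^*=\min e$, $G_v=\{h:e(h)\le v\}$ and $\hat G_v=\{h:\hat e(h)\le v\}$. The level $v=v(e)$ is uniform on $[e^*,e^*+w)$. Consider two conditions:

- (a) $\hat G_{v-w}$ is empty;
- (b) the first element of $G_v\cup\hat G_v$ belongs to both sets.

If both hold, then $v(\hat e)=v$ and $\mathsf R(\hat e)=\mathsf R(e)$.

Given $v$, (3) and a union bound show that (a) fails with probability at most $\min\{1,2|\mathcal C|\exp(-(e^*+w-v)/\sigma)\}$. The integral of this bound over $v$ is at most $\sigma(1+\ln(2|\mathcal C|))$.

For (b), let $\phi(t)=1/(1+\exp(-t))$ and define

$$A(v)=\sum_{h\in\mathcal C}\exp\!\Big(-\frac{|e(h)-v|}{\sigma}\Big),\qquad W(v)=\sum_{h\in\mathcal C}\phi\Big(\frac{v-e(h)}{\sigma}\Big).$$

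Since $\phi(t)\le\min\{1,\exp(t)\}$, we have $W\le|G_v|+A$. Since $\phi'(t)\ge\exp(-|t|)/4$, we have $A\le4\sigma W'$.

Given $v$ and $\hat e$, condition (b) fails with probability $|G_v\triangle\hat G_v|/|G_v\cup\hat G_v|$. By (3), its failure probability given only $v$ is at most

$$\min\Big\{1,\frac{2A(v)}{|G_v|}\Big\}\le\frac{3A(v)}{|G_v|+A(v)}\le12\sigma\,\frac{W'(v)}{W(v)}.$$

Because $W(e^*)\ge1/2$ and $W\le|\mathcal C|$, the integral of this bound is at most $12\sigma\ln(2|\mathcal C|)$. Adding the two integrals and dividing by $w$ gives $\sigma(1+13\ln(2|\mathcal C|))/w\le24\sigma\Lambda/w$. ∎

### A.3 The pilot (Lemma 2)

Let $N=m+1$ and fix inputs $x_1,\dots,x_N$. Let $V\subseteq\{\pm1\}^N$ be the set of their labelings by $\mathcal H$. Let $V_k$ be the set of vectors within Hamming distance $k$ of $V$.

Suppose $V_k$ shatters $q$ coordinates. Sauer's lemma and the inequality $\sum_{i\le j}\binom qi\le4^j(5/4)^q$ give

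$$2^q\le\sum_{i\le d}\binom qi\sum_{i\le k}\binom qi\le4^{d+k}(25/16)^q.$$

Hence $q\le6(d+k)$, and by (F4) each $V_k$ has an orientation with out-degrees at most $6(d+k)$.

Orient each edge of the full cube as it is oriented in $V_k$, where $k$ is the larger of its endpoints' distances from $V$. A vertex at distance $\ell$ meets only edges with $k\in\{\ell,\ell+1\}$. Its out-degree is therefore at most $6(2d+2\ell+1)\le18d+12\ell$.

The pilot draws one uniformly random position in $\{1,\dots,N\}$. To predict at $x$, it inserts $x$ into the training sequence at that position. The training labels then determine an edge of the cube, and the pilot predicts according to the head of that edge.

For an independent test example, the $N$ examples are i.i.d. and independent of the position. The pilot errs exactly when the edge points away from the true label vector. Its expected error is thus at most $(18d+12\,\mathbb E\ell)/N$, where $\ell$ is that vector's distance from $V$. Finally, $\mathbb E\ell\le N\operatorname{opt}$. ∎

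### A.4 The upper bound (Theorem 1)

Let $\gamma=\delta\rho/10$, $e^*=\min_{\mathcal C}\operatorname{err}$ and $\operatorname{ex}(h)=\operatorname{err}(h)-e^*$. We take $C$ sufficiently large throughout.

**Step 1: the candidates.** The bounds on $|\mathcal C|$ follow from (F2). We claim that

$$e^*\le\operatorname{opt}+\varepsilon/8 \tag{6}$$

with probability at least $1-\gamma$. Only the empirical cover needs an argument. Apply (F3) to the sets $\{h\ne h'\}$, whose growth function is at most the square of that of $\mathcal H$. By (5), except with probability $\gamma$, every pair at empirical distance at most $\varepsilon/32$ has $\mu$-distance at most $\varepsilon/8$. This gives (6).

**Step 2: accuracy.** Suppose (6) holds, so that $e^*\le\nu+\varepsilon$. Let $D$ be a labeled sample of size $m$ independent of $\mathcal C$. By (F1) and the AM–GM inequality, with probability at least $1-2|\mathcal C|e^{-t}$ every candidate satisfies

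$$|\operatorname{err}_D(h)-\operatorname{err}(h)|\le\operatorname{ex}(h)/4+\sqrt{2e^*t/m}+3t/m.$$

If $m$ is a large multiple of $(\nu+\varepsilon)t/\varepsilon^2$, this implies

$$|\operatorname{err}_D(h)-\operatorname{err}(h)|\le\operatorname{ex}(h)/4+\varepsilon/16\quad\text{for all }h\in\mathcal C. \tag{7}$$

Take $t=\ln(2|\mathcal C|/\gamma)$. The first two terms of (4) dominate $(\nu+\varepsilon)(\Lambda+\ln(1/\rho))/\varepsilon^2$, so $D_3$ satisfies (7) with probability at least $1-\gamma$. This has two consequences.

First, the returned hypothesis $h$ is within $\varepsilon/2$ of the empirical minimum on $D_3$, so $\frac34\operatorname{ex}(h)\le\varepsilon/2+\varepsilon/8$. Its error is at most $\operatorname{opt}+5\varepsilon/6+\varepsilon/8<\operatorname{opt}+\varepsilon$. Since $2\gamma\le\delta$, this proves accuracy.

Second, if $\operatorname{ex}(\hat h)\le\varepsilon/4$, then $\operatorname{err}_{D_3}(\hat h)\le e^*+6\varepsilon/16$. Every candidate has empirical error at least $e^*-\varepsilon/16$, so line 5 returns $\hat h$.

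**Step 3: a reference score.** For the analysis, attach to each point of $U$ a hidden label drawn from $P(y\mid x)$. In the shared model, use the same hidden labels for both runs. Let $\bar e=\operatorname{err}_U$, with $\bar e=\operatorname{err}$ in the known model. Then

$$\hat e(h)-\bar e(h)=\mathbb E_{D_2}\Delta_h-\mathbb E_U\Delta_h. \tag{8}$$

Let $\eta=\operatorname{err}(g)$. Lemma 2 gives $\mathbb E\eta\lesssim\nu+d/n$. We show that

$$\Pr[\mathsf R(\hat e)\ne\mathsf R(\bar e)]\le\rho/10. \tag{9}$$

In the known model, condition on $g$. Since $\mathbb E_P\Delta_h^2=\eta$, (F1) bounds the $\psi_1$-norm of (8) by $O(\sqrt{\eta/n}+1/n)$. Lemma 1 and Jensen's inequality bound the probability in (9) by

$$O\Big(\frac\Lambda\varepsilon\Big(\sqrt{\frac\nu n}+\frac{\sqrt d}n\Big)\Big),$$

which is at most $\rho/10$ by (4).

In the other two models, $\bar e$ is correlated with the deviation (8), so Lemma 1 does not apply directly. We compare both scores with a third one. Let $m=|U|\ge u/2$, and let $I$ be the set of indices of $U$ at which $g$ disagrees with the hidden label. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal C$, $g$, $I$ and the examples of $U$ outside $I$.

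Given $\mathcal F$, the examples in $I$ are i.i.d. from $P(\cdot\mid g(x)\ne y)$. The sample $D_2$ and the rounding seed remain independent of them. Define $e^\circ(h)=\mathbb E[\bar e(h)\mid\mathcal F]$. Only $|I|$ summands of $\bar e(h)$ are still random, so conditionally

$$\|\bar e(h)-e^\circ(h)\|_{\psi_1}\lesssim\sqrt{|I|}/m.$$

Let $\beta_h=\mathbb E_P[\Delta_h\mid g(x)\ne y]\in[-1,1]$, with $\beta_h=0$ if $\eta=0$. Because $\Delta_h$ vanishes where $g$ is correct, the two terms of (8) have conditional means $\eta\beta_h$ and $|I|\beta_h/m$. By (F1) and the triangle inequality, both $\hat e(h)-e^\circ(h)$ and $\bar e(h)-e^\circ(h)$ have conditional $\psi_1$-norm at most

$$\sigma=O\Big(\sqrt{\frac\eta n}+\frac1n+\frac{\sqrt{|I|}}m+\Big|\frac{|I|}m-\eta\Big|\Big).$$

This $\sigma$ is $\mathcal F$-measurable and does not depend on $h$. Apply Lemma 1 twice, conditionally on $\mathcal F$, with fixed score $e^\circ$. The probability in (9) is then at most $48\Lambda\,\mathbb E\sigma/w$.

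Given $g$, the count $|I|$ is Binomial$(m,\eta)$. Hence

$$\mathbb E\sigma\lesssim\sqrt{\frac\nu n}+\frac{\sqrt d}n+\sqrt{\frac{\nu+d/n}u}.$$

Now (4) and (5) give (9). In the fresh model we also use $d/n\le\varepsilon$, which follows from (4) and $d\le\log_2|\mathcal H|\le2\Lambda$.

**Step 4: replicability.** In each model we identify a hypothesis $h^{\rm ref}$ that is common to the two runs.

*Known model.* Take $h^{\rm ref}=\mathsf R(\operatorname{err})$. Then $\operatorname{ex}(h^{\rm ref})<w$.

*Shared model.* Take $h^{\rm ref}=\mathsf R(\bar e)$. Given (6), condition (5) ensures that $U$, with its hidden labels, satisfies (7) except with probability $\rho/10$. In that case $\frac34\operatorname{ex}(h^{\rm ref})\le w+\varepsilon/8$, so $\operatorname{ex}(h^{\rm ref})\le\varepsilon/4$.

*Fresh model.* Take $h^{\rm ref}=\mathsf R(\operatorname{err})$. We compare it with $\mathsf R(\bar e)$. Fix $h$ and a level $v\le e^*+w\le\nu+\varepsilon$, and put $s=|\operatorname{err}(h)-v|$. Use Chernoff's bound and the Bernoulli inequality $\mathrm{KL}(v\|q)\ge(q-v)^2/(2\max\{q,v\})$. They show that the probability in (3), for the scores $\bar e$ and $\operatorname{err}$, is at most

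$$\exp\Big(-\frac{us^2}{2(\nu+\varepsilon+s)}\Big)\le\exp\Big(-\min\Big\{\frac{s^2}{\sigma^2},\frac s\sigma\Big\}\Big)\le2\exp(-s/\sigma),$$

where $\sigma=2\sqrt{(\nu+\varepsilon)/u}+4/u$. For $v\notin[0,1]$ the probability is zero. Lemma 1 and (5) give $\Pr[\mathsf R(\bar e)\ne h^{\rm ref}]\le\rho/10$.

Combining these bounds with (9) and Step 2, each run returns $h^{\rm ref}$ except with probability $2\gamma+\rho/5\le\rho/2$. A union bound over the two runs completes the proof. ∎

### A.5 The lower bound (Theorem 2)

**Reduction to the known model.** Fix a finitely supported $\mu$ and restrict all outputs to its support. In the shared or fresh model, move the unlabeled sample into the seed. Accuracy is unchanged. The agreement probability cannot decrease, because the collision probability $\sum_hq(h)^2$ is convex in the output distribution $q$. It therefore suffices to treat the known model.

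For a given seed and distribution, call the most likely output the *mode*, breaking ties by a fixed rule. Since $\max_hq(h)\ge\sum_hq(h)^2$, a run returns the mode with probability at least $1-\rho$. Consequently, the mode has excess error at most $\varepsilon$ with probability at least $1-\delta-\rho$ over the seed.

**The instance.** Set

$$b=\lfloor d/2\rfloor,\quad k=2\Big\lfloor\frac1{20\rho}\Big\rfloor,\quad J=\Big\lceil\frac{\sqrt b}{12}\Big\rceil,\quad z=\frac\pi{kJ},\quad a=\frac\nu{8\varepsilon},\quad p=8\varepsilon\max\{1,a\}.$$

Then $p\le1$ and $z\le240\pi\rho/\sqrt b$. The integer $K=2\pi/z=2kJ$ is a multiple of $4$. Working modulo $2\pi$, let $\Theta=\{0,z,\dots,(K-1)z\}$ and $\Phi=\Theta+z/2$.

Choose $b$ orthogonal planes in $\mathbb R^d$, and let $x_{i,\varphi}$ be the unit vector at angle $\varphi\in\Phi$ in plane $i$. The marginal $\mu$ spreads mass $p$ uniformly over these points. It puts the remaining mass on the origin, which always has label $+1$. For $\theta\in\Theta^b$, define $P_\theta$ by

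$$\mathbb E[y\mid x_{i,\varphi}]=\sin\psi(\varphi-\theta_i),\qquad\psi(t)=\frac\pi2\operatorname{sign}(\cos t)\min\Big\{1,\frac{|\cos t|}a\Big\}.$$

When $a=0$, ratios with denominator $a$ are read as $+\infty$. The cosine never vanishes on $\Phi$.

The Bayes classifier labels $x_{i,\varphi}$ by $\operatorname{sign}\cos(\varphi-\theta_i)$, so it belongs to $\mathcal H_d$. These $K^b$ classifiers form the finite subclass in the theorem.

For an arbitrary classifier $h$, define

$$f_{h,i}(\alpha)=\frac{\mathbb E_\varphi[h(x_{i,\varphi})\cos(\varphi-\alpha)]}{\mathbb E_\varphi|\cos\varphi|},\qquad F_h(\theta)=\sum_{i=1}^bf_{h,i}(\theta_i),$$

where $\varphi$ is uniform on $\Phi$. Note that $|f_{h,i}|\le1$ on $\Theta$.

Let $Q_\alpha$ be the law of $(\varphi,y)$ within a plane with parameter $\alpha$. Let $\kappa$ be the quantity in (F5) for $Q_\alpha$ and $Q_{\alpha+z}$. By rotational symmetry it does not depend on $\alpha$.

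**Lemma 3.** *The instance has the following properties.*

1. *Under every $P_\theta$, $\operatorname{opt}\le\nu$.*
2. *If $h$ has excess error at most $\varepsilon$ under $P_\theta$, then $F_h(\theta)\ge b/2$.*
3. *$p\kappa\le8\varepsilon z\min\{1,z/a\}$.*

*Proof.* For the first claim, if $a\ge1$ then $\operatorname{opt}\le p/2\le\nu$. If $a<1$, labels are noisy only at $t\in\Phi$ with $|\cos t|<a$. Such a point lies within $\pi a/2$ of $\pm\pi/2$. On each of the four sides of these two angles, the grid points lie at distances $(j+\frac12)z$, so at most $\pi a/z$ of them qualify. The noisy fraction is thus at most $2a$, and $\operatorname{opt}\le pa=\nu$.

For the second claim, let $E_i$ be the event that $h$ disagrees with the Bayes classifier at $x_{i,\varphi}$. Since $\mathbb E_\varphi|\cos\varphi|\ge\mathbb E_\varphi\cos^2\varphi=1/2$,

$$1-f_{h,i}(\theta_i)\le4\,\mathbb E_\varphi\big[|\cos(\varphi-\theta_i)|\,\mathbb 1_{E_i}\big].$$

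Also $|\sin\psi(t)|\ge\min\{1,|\cos t|/a\}\ge|\cos t|/\max\{1,a\}$. The excess error is therefore at least

$$\frac pb\sum_i\mathbb E_\varphi\big[|\sin\psi(\varphi-\theta_i)|\,\mathbb 1_{E_i}\big]\ge\frac{2\varepsilon}b\big(b-F_h(\theta)\big),$$

which gives the claim.

For the third claim, two sign variables with means $\sin\psi$ and $\sin\psi'$, where $\psi,\psi'\in[-\pi/2,\pi/2]$, have affinity $\cos((\psi-\psi')/2)$. Hence

$$\kappa\le\frac1{8K}\sum_{t\in\Phi}\big(\psi(t)-\psi(t-z)\big)^2.$$

Each increment has magnitude at most $\pi\min\{1,z/a\}$. The magnitudes sum to at most $2\pi/\max\{1,a\}$. Substituting $K=2\pi/z$ and the value of $p$ proves the claim. ∎

**An undetectable rotation.** We construct a parameter $\theta$, a sample $D$ and a step $Z$, all independent of the seed.

First decide which plane, or the origin, each of the $n$ examples comes from. Let $t_i$ be the count for plane $i$. Set $\tau_i=\mathsf{TV}(Q_\alpha^{\otimes t_i},Q_{\alpha+z}^{\otimes t_i})$, which does not depend on $\alpha$. Given the counts, draw independent bits $B_i$ with $\Pr[B_i=0]=\tau_i$. By (F5) and Jensen's inequality,

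$$\tau:=\mathbb E\tau_i\le\sqrt{2\kappa np/b}. \tag{10}$$

Independently of all this, draw $\theta\in\Theta^b$ and $s\in\{\pm1\}^b$ uniformly. The laws $Q_{\theta_i}^{\otimes t_i}$ and $Q_{\theta_i+s_iz}^{\otimes t_i}$ have a common part of mass $1-\tau_i$, namely their pointwise minimum. If $B_i=1$, draw the data of plane $i$ from this common part, normalized. If $B_i=0$, draw it from the normalized remainder of $Q_{\theta_i}^{\otimes t_i}$. Given $\theta$, the sample $D$ then has law $P_\theta^{\otimes n}$.

Let $Z_i=B_is_iz$. Fix the assignment of examples to planes and the bits $B$. Consider the map that replaces $(\theta_i,s_i)$ by $(\theta_i+s_iz,-s_i)$ wherever $B_i=1$. It is a bijection, so it preserves the uniform law of $(\theta,s)$. It also preserves each unordered pair $\{\theta_i,\theta_i+s_iz\}$ and leaves the other coordinates fixed, so it preserves the conditional law of $D$. Therefore $(\theta+Z,D)$ has the same law as $(\theta,D)$.

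Let $h_\theta$ denote the mode under $P_\theta$. The output on $D$ equals each of $h_\theta$ and $h_{\theta+Z}$ with probability at least $1-\rho$. Hence

$$\Pr[h_\theta\ne h_{\theta+Z}]\le2\rho.$$

**Repeating the rotation.** The step $Z$ is independent of the uniform parameter $\theta$. So $(\theta+jZ,Z)$ has the law of $(\theta,Z)$ for every integer $j$. With $\theta'=\theta+kZ$, a union bound gives $\Pr[h_\theta\ne h_{\theta'}]\le2k\rho\le1/5$.

Let $\mathcal E$ be the event that $h_\theta=h_{\theta'}$ and that this common classifier $h$ satisfies $F_h(\theta)\ge b/2$ and $F_h(\theta')\ge b/2$. By Lemma 3,

$$\Pr[\mathcal E]\ge1-\tfrac15-2(\delta+\rho)\ge\tfrac35.$$

Since $Z$ is symmetric, the pair $(\theta,\theta')$ is exchangeable. The event $\mathcal E$ is symmetric in the pair, so at least half of its probability lies on $F_h(\theta')\ge F_h(\theta)$. Thus

$$\Pr\big[F_{h_\theta}(\theta')\ge F_{h_\theta}(\theta)\ge b/2\big]\ge\tfrac3{10}. \tag{11}$$

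**The rotation lowers the correlation.** Condition on the seed, $\theta$ and $B$. Then $h=h_\theta$ is fixed, and the signs $s_i$ are still independent and uniform. Let $\lambda=kz=\pi/J$. The angle-addition formula gives

$$F_h(\theta')-F_h(\theta)=-(1-\cos\lambda)\sum_{i:B_i=1}f_{h,i}(\theta_i)+\sin\lambda\sum_{i:B_i=1}s_i\,f_{h,i}(\theta_i+\pi/2).$$

Because $\pi/2\in\Theta$, all the values of $f_{h,i}$ here lie in $[-1,1]$.

Suppose that $F_h(\theta)\ge b/2$ and that at most $b/4$ of the bits $B_i$ are zero. The first sum is then at least $b/4$. If $J=1$, then $\lambda=\pi$ and the difference is negative. If $J\ge2$, then $J\le\sqrt b/6$, so $\tan(\lambda/2)\ge3\pi/\sqrt b$. By Hoeffding's inequality, the difference is nonnegative with probability at most

$$\exp\big(-b\tan^2(\lambda/2)/32\big)\le\exp(-9\pi^2/32)<\tfrac1{10}.$$

By Markov's inequality, more than $b/4$ of the bits are zero with probability at most $4\tau$. So (11) forces $4\tau+\frac1{10}\ge\frac3{10}$, that is, $\tau\ge\frac1{20}$. Combining this with (10) and Lemma 3,

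$$n\ge\frac b{800\,p\kappa}\ge\frac b{6400\,\varepsilon}\max\Big\{\frac1z,\frac a{z^2}\Big\}\gtrsim\frac{d^{3/2}}{\rho\varepsilon}+\frac{\nu d^2}{\rho^2\varepsilon^2}.\qquad∎$$

### A.6 Replicability on all distributions (Theorem 3)

**Upper bound.** We put a replicable test in front of Algorithm 1. On a separate sample of size $n$, let $T$ be the minimum number of mistakes over $\mathcal H$, and let $f$ be a minimizer. Write $M=\mathbb ET$. Integrating (F3) gives

$$n\operatorname{opt}\le n\,\mathbb E\operatorname{err}(f)\le2M+C_1d'$$

for an absolute constant $C_1$.

Resampling one example increases $T$ by at most one, and does so only if $f$ errs on the new example. The Efron–Stein inequality (Boucheron et al., 2013) therefore gives

$$\operatorname{Var}T\le n\,\mathbb E\operatorname{err}(f)\le2M+C_1d'.$$

Set $T_0=C_1d'+40/\rho^2$, and use the seed to draw a threshold uniformly from $[0,T_0]$. If $T$ exceeds the threshold, return a fixed member of $\mathcal H$. Otherwise run Algorithm 1 on the other $n$ labeled examples.

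Let $\nu'=5T_0/n$. For large $C$, the hypothesis on $n$ gives $\nu'\le\varepsilon$. It also makes $n^2$ a large multiple of $T_0\Lambda^2/(\rho\varepsilon)^2$. So (4) holds with parameters $\nu'$ and $\rho/2$, and (5) holds with the stated amounts of unlabeled data. There are two cases.

- *$M>2T_0$.* Then $\operatorname{Var}T\le3M$. By Chebyshev's inequality, $\Pr[T\le T_0]\le12/M\le\rho/2$. Both runs return the fixed hypothesis with probability at least $1-\rho$.
- *$M\le2T_0$.* Then $\operatorname{Var}T\le5T_0$ and $\operatorname{opt}\le\nu'$. Let $T'$ be the second run's statistic. The two tests disagree with probability at most $\mathbb E|T-T'|/T_0\le\sqrt{10/T_0}\le\rho/2$. By Theorem 1, the two runs of Algorithm 1 disagree with probability at most $\rho/2$.

The learner is thus everywhere replicable. If $\operatorname{opt}=0$, then $T=0$ almost surely. The test passes, and accuracy follows from Theorem 1.

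**Lower bound.** Theorem 2 supplies the first term. For the second, put mass $8\varepsilon/d$ on each standard basis vector $x_i$, and put the rest on the origin with label $+1$. For $q\in[0,1]^d$, let $P_q$ label $x_i$ by $+1$ with probability $q_i$.

As in Appendix A.5, we may assume the known model. Let $h_q$ be the mode under $P_q$. Given the seed, let $\alpha_q$ be the probability that the output differs from $h_q$. Everywhere replicability gives $\mathbb E\alpha_q\le\rho$ for all $q$.

Suppose $\mathsf{TV}(P_q^{\otimes n},P_{q'}^{\otimes n})\le1/3$. Then $h_q\ne h_{q'}$ implies $\alpha_q+\alpha_{q'}\ge2/3$. By Markov's inequality, $\Pr[h_q\ne h_{q'}]\le3\rho$.

Let $k=\lfloor1/(7\rho)\rfloor$. Draw $q\in\{0,1\}^d$ and $i\in\{1,\dots,d\}$ uniformly. For $0\le j\le k$, obtain $q^j$ from $q$ by setting coordinate $i$ to $\sin^2(\pi j/(2k))$. For consecutive distributions on this path, the quantity in (F5) is

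$$\frac{8\varepsilon}d\Big(1-\cos\frac\pi{2k}\Big)\le\frac{\pi^2\varepsilon}{dk^2}.$$

If $n\le dk^2/(18\pi^2\varepsilon)$, then every step has total variation at most $1/3$. Hence $\Pr[h_{q^0}\ne h_{q^k}]\le3\rho k<1/2$.

Both endpoints of the path are realizable. An output with error at most $\varepsilon$ mislabels at most $d/8$ basis vectors. So, averaged over the two endpoints, the mode mislabels $x_i$ with probability at most $\frac18+\delta+\rho<\frac14$. The endpoints give $x_i$ opposite labels, and therefore $\Pr[h_{q^0}\ne h_{q^k}]>1/2$.

This contradiction shows that $n>dk^2/(18\pi^2\varepsilon)\gtrsim d/(\rho^2\varepsilon)$. ∎
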